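# Every Incompressible Velocity Field Is a Limit of Navier–Stokes PINNs with Vanishing Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Physics-Informed Neural Network (PINN) is usually trusted when its loss is small. We determine what a small loss says about the solution of the three-dimensional incompressible Navier–Stokes equations on the torus. For every viscosity, every smooth initial condition and every $p<2$, the $L^p$ limits of networks whose standard $L^2$ loss tends to zero are all the divergence-free fields. The networks are smooth and periodic, and the loss is integrated exactly. The range of $p$ is sharp, since every $L^2$ limit is a weak solution. The proof shows that any smooth state of the fluid can be turned into any other in arbitrarily short time and at arbitrarily small loss, using tiny vortex rings inflated by a small divergence.

## 1 Introduction

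PINNs solve a differential equation by minimizing its squared residual (Raissi et al., 2019), and incompressible flow is one of their main applications (Jin et al., 2021). The method rests on the expectation that a small loss means a small error. Wang et al. (2024) showed that this can fail for Cauchy problems. Their examples use candidates with kinks, or a truncated domain without boundary data. This leaves open how much the loss determines when the candidates are smooth, the equation is viscous and the boundary conditions are exact.

In this paper, we answer that question for the three-dimensional Navier–Stokes equations. In every $L^p$ norm below $L^2$, the standard loss forces the limit to be divergence-free and imposes nothing else. For instance, a fluid starting from rest can appear to follow any prescribed incompressible motion.

The cause is the penalty on the divergence. A potential flow of size $1/\lambda$, acting in a ball of radius $\lambda$ for a time $\lambda^2$, adds only $O(\lambda)$ to the loss. Yet it can double the size of a vortex ring, however strong the ring is. We use this to inject momentum almost for free, and then let the true equations carry that momentum to large scales.

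Our contributions are as follows:

- We identify all $L^p$ limits of PINNs with vanishing loss, for every smooth initial condition and every $p<2$, and show that this range is sharp.
- We prove that any two smooth divergence-free states can be joined in arbitrarily short time at arbitrarily small loss.
- We show that the conclusion survives an exact initial condition and finitely many exact snapshots of the true solution. It also survives an $L^q$ penalty on the divergence with $2<q<5/2$, in the sharp range $p<q/(q-1)$.

## 2 Related Work

**Error estimates and failure modes of PINNs.** De Ryck et al. (2024) bound the Navier–Stokes error by the loss studied here, with constants that depend on norms of the network. Biswas et al. (2022) add a norm of the network to the loss. Estimates for exactly divergence-free approximations are classical (Chernyshenko et al., 2007). Other equations on which residual minimization fails are studied by Wang et al. (2022) and Esteve-Yagüe et al. (2026). None of these works describes the set of limits for Navier–Stokes.

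**Flexibility in fluid equations.** Convex integration produces many weak solutions (Buckmaster and Vicol, 2019). The closest statement to ours is that of Cheskidov and Luo (2022), who approximate smooth mean-zero divergence-free fields by weak solutions in $L^p_tL^\infty_x$, $p<2$. It does not imply our result. Mollified weak solutions are exactly divergence-free, and for such candidates a small loss forces closeness to the smooth solution whenever one exists. Control theory also joins arbitrary states approximately, but with large forces (Agrachev and Sarychev, 2005; Shirikyan, 2006).

**Borrowed ideas.** Thin straight jets are the Mikado flows of Daneri and Székelyhidi (2017). Travelling vortices of varying size are used by Bruè et al. (2024). Writing viscosity as a drift is the diffusion velocity of Ogami and Akamatsu (1991). Amplification by twisting is the $\omega$-effect of dynamo theory (Moffatt, 1978). Generating diffeomorphisms from gradient flows appears in Beauchard and Pozzoli (2024).

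## 3 The Limits of PINNs with Vanishing Loss

### 3.1 Problem formulation

Let $Q=\mathbb T^3\times[0,T]$ with $\mathbb T^3=\mathbb R^3/\mathbb Z^3$. Fix $\nu,T>0$ and a smooth divergence-free $u_0$, and consider
$$\partial_tu+u\cdot\nabla u+\nabla\pi=\nu\Delta u,\qquad \operatorname{div}u=0,\qquad u(\cdot,0)=u_0 .$$
The loss of a smooth pair $(u,\pi)$ is
$$\mathcal L_q=\|\partial_tu+u\cdot\nabla u+\nabla\pi-\nu\Delta u\|_{L^2(Q)}^2+\|\operatorname{div}u\|_{L^q(Q)}^2+\|u(\cdot,0)-u_0\|_{L^2}^2 .$$
The standard PINN loss is $\mathcal L_2$. Our networks have one hidden layer, a smooth non-polynomial activation such as *tanh*, and inputs $t,\cos2\pi x_i,\sin2\pi x_i$. We call $U$ a *limit of PINNs in $L^p$* if there are networks $(u_n,\pi_n)$ with $\mathcal L_q\to0$ and $u_n\to U$ in $L^p(Q)$.

**Theorem 1.** *Let $2\le q<5/2$ and $1\le p<q/(q-1)$.*

*(a) For every smooth divergence-free $U$ on $Q$ and every $\varepsilon>0$ there is a smooth pair $(u,\pi)$ with*
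$$u(\cdot,0)=u_0,\qquad \mathcal L_q(u,\pi)<\varepsilon,\qquad \|u-U\|_{L^p(Q)}<\varepsilon .$$
*Moreover, $\sup_x|u-U|<\varepsilon$ outside a set of times of measure $\varepsilon$. At finitely many positive times, $u$ can be required to equal given smooth divergence-free fields.*

*(b) The limits of PINNs in $L^p$ are exactly the divergence-free fields in $L^p(Q)$.*

The theorem does not assume that the true solution stays smooth up to time $T$. Its range of $p$ cannot be enlarged.

**Proposition 2.** *Let $q\ge2$ and let $U$ be a limit of PINNs in $L^p$. If $p\ge q/(q-1)$, then $\int U\,dx=\int u_0\,dx$ for almost every $t$. If $p\ge2$, then $U$ is a weak solution with initial value $u_0$.*

*Proof.* Write $u_n\cdot\nabla u_n=\operatorname{div}(u_n\otimes u_n)-u_n\operatorname{div}u_n$. The last term tends to zero in $L^1$ by Hölder's inequality. Testing the residual with fields constant in space gives the first claim. If $p\ge2$, then $u_n\otimes u_n\to U\otimes U$ in $L^1$, and we can pass to the limit with any divergence-free test field. ∎

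### 3.2 Paths and their cost

By rescaling we take $\nu=1$, and by enlarging $p$ we assume $p>5/3$. Put
$$M(u)=\operatorname{curl}u\times u+\operatorname{curl}\operatorname{curl}u .$$
With $H=\pi+|u|^2/2-\operatorname{div}u$, the momentum residual is
$$F=\partial_tu+M(u)+\nabla H .$$
Since $H$ is free, we compute residuals modulo gradients, and write $\equiv$ for equality modulo gradients.

A *path* is a pair $(u,H)$ on a compact time interval $I$ that is smooth on each piece of a finite partition of $I$, with $u$ jumping only by gradients. It goes *from $b$ to $b'$* if its first and last values are $\equiv b$ and $\equiv b'$. Its *cost* is
$$|I|+\int_I\!\int\big(|F|^2+|\operatorname{div}u|^q+|u|^p\big)\,dx\,dt .$$
Costs add under concatenation. When we say that a path is supported in a set, this includes $H$ and the potentials of all the gradients involved. To *hold* $b$ means to take $u=b$ and $H=0$.

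**Theorem 3.** *Any two smooth divergence-free fields on $\mathbb T^3$ are joined by paths of arbitrarily small cost.*

Sections 4 and 5 prove Theorem 3. We first deduce the main result from it.

*Proof of Theorem 1.* (a) Take a fine partition $\{t_j\}$ of $[0,T]$ that contains the prescribed times. Let $b_j$ be the field prescribed at $t_j$, with $b_0=u_0$, or $U(t_j)$ if none is prescribed.

On $[t_j+\tau,t_{j+1}-\tau]$, use the exact solution starting from $U(t_j)$. By local well-posedness, it exists and stays uniformly as close to $U$ as we wish if the partition is fine enough. In the window around $t_j$, use Theorem 3 to pass to and from $b_j$, and hold $b_j$ in between. The total cost of the windows can be made to vanish as $\tau\to0$.

It remains to smooth the junctions. Near a junction $t_*$, write $u=u^c+\mathbf 1_{t>t_*}\nabla\varphi$ with $u^c$ continuous. On $|t-t_*|<\eta$, smooth $u^c$ and $H$ in time, keeping $\partial_tu^c$ and all space derivatives bounded. Replace the step by a smooth step $s(t)$, and subtract $s'\varphi$ from $H$. Then $F$, $u$ and $\operatorname{div}u$ stay bounded uniformly in $\eta$, so the cost changes by $O(\eta)$.

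(b) Every limit is divergence-free, and smooth divergence-free fields are dense among those in $L^p$. The pair in (a) extends to a smooth function of the seven inputs. Networks with a smooth non-polynomial activation are dense in $C^2$ on compact sets (Pinkus, 1999, Theorem 4.1), and $\mathcal L_q$ is continuous in $C^2$. ∎

**Notation.** Set $\sigma=5-2q\in(0,1]$. Since $\sigma(p-1)-(3p-5)=2(p+q-pq)>0$, we can fix $\beta>3$ and $\alpha>0$ with
$$\beta(\sigma-3\alpha q)>3,\qquad \beta(3p-5)<3(p-1).\tag{1}$$
We write $\mathbb P$ for the Leray projection, $x=(x_\perp,z)$, and $(r,\theta,z)$ for cylindrical coordinates. The smooth cutoff $\chi$ takes values in $[0,1]$, equals $1$ on $(-\infty,1]$ and vanishes on $[2,\infty)$. A quantity is *negligible* if it and each of its derivatives are smaller than every power of the relevant small parameter.

We identify vector fields with 1-forms, so that the Lie derivative is $L_XA=\operatorname{curl}A\times X+\nabla(X\cdot A)$. In particular, for $y=(x-X(t))/\lambda(t)$,
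$$\partial_t\big[\lambda^{-1}A(y)\big]\equiv-\lambda^{-2}(\operatorname{curl}A)(y)\times(\dot\lambda y+\dot X).\tag{2}$$

## 4 The Cost of Creating a Jet

In this section, we create from rest a thin jet with momentum $m$ per unit length, at cost $o(m)$. We create strong vortex rings at a very small scale, inflate them, and let them decay into the jet.

### 4.1 A vortex ring that withstands viscosity

We use the following case of the existence theorem of Fraenkel and Berger (1974). Let $c,k>0$. Let $f$ be bounded, Lipschitz and nondecreasing, zero on $(-\infty,0]$ and positive on $(0,\infty)$. Then there are $\Lambda>0$ and a finite-energy axisymmetric field $V=r^{-1}(-\psi_ze_r+\psi_re_3)$, with $\psi=0$ on the axis, such that
$$\Omega:=\operatorname{curl}V=\Lambda rf(\Psi)e_\theta,\qquad \Psi=\psi-\tfrac12cr^2-k,$$
and the core $\{\Psi>0\}$ is nonempty and bounded.

Take $f(s)=e^{-1/s}$ for $s>0$. Then $V$ is smooth by elliptic regularity, and the core stays away from the axis because $k>0$. Define
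$$a(r,z)=\int_r^\infty\Omega_\theta(r',z)\,dr',\qquad A=ae_3 .$$
The function $a$ is smooth, compactly supported, nonnegative and nonincreasing in $r$. Also $\operatorname{curl}A=\Omega$, so $V=\mathbb PA$. After rescaling, $A$ is supported in the unit ball $B_1$. Finally,
$$\Omega\times(V-ce_3)=\Lambda f(\Psi)\nabla\Psi\equiv0 .\tag{3}$$

A potential flow can cancel the viscous force on this ring.

**Lemma 4.** *For $0<\delta<1$ there is $G_\delta\in C_c^\infty(B_1)$ with $\|G_\delta\|_{C^j}\le C_j\delta^{-j-1}$, such that $R_\delta=\operatorname{curl}\Omega+\Omega\times\nabla G_\delta$ is negligible as $\delta\to0$.*

*Proof.* Write $\Omega=\zeta\nabla\theta$ with $\zeta=\Lambda r^2f(\Psi)$. Then $R_\delta=(\nabla\zeta-\zeta\nabla G_\delta)\times\nabla\theta$. Take $G_\delta=(1-\chi(\Psi/\delta))\log\zeta$. The bounds follow from $\log\zeta=\log(\Lambda r^2)-1/\Psi$. The remainder vanishes where $\Psi\ge2\delta$, and elsewhere every derivative of $\zeta$ is $O(e^{-1/(3\delta)})$. ∎

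### 4.2 Creating a pair of rings

Fix $\Gamma>0$, $\kappa\in[1,2]$ and $D\ge10$. Constants in this subsection may depend on them. Our target is the pair
$$\mathcal A(y)=\Gamma A(y)+\Gamma\kappa A(\kappa(y-De_3)).$$
Let $B$ be a sufficiently large ball centred at the origin. We first show that potential flows can deform an arbitrarily weak seed into nearly this pair.

**Lemma 5.** *Let $\mathcal U$ be an open $C^\infty$ neighbourhood of $0$ among fields supported in $\bar B$. There are $S,e\in\mathcal U$ and a finite composition $\Phi$ of flows of fields $\nabla\varphi$, $\varphi\in C_c^\infty(B)$, such that $\Phi^*S\equiv\mathcal A+e$.*

*Proof.* First allow flows of arbitrary fields supported in $\frac12B$. Put $a_0(r,z)=\Gamma a(r,z)-\Gamma a(r,D-z)$. The function $\partial_ra_0$ is supported in a compact rectangle in $\{r>0\}$, and its integral in $z$ is zero. So $\vartheta=\int_{-\infty}^z\partial_ra_0$ is supported in the same rectangle.

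Choose $s(r,z)$ compactly supported in $\{r>0\}$ and equal to $r$ on that rectangle. Let $S=\gamma s\,d\theta$, and let $\Phi_1$ be the twist $\theta\mapsto\theta+\vartheta/\gamma$. Then
$$\Phi_1^*S=S+s\,d\vartheta,\qquad d(s\,d\vartheta)=\partial_ra_0\,dr\wedge dz=d(a_0\,dz),$$
so $\Phi_1^*S\equiv S+a_0\,dz$.

Let $\Phi_2$ be the composition of a rotation by $\pi$ about the line $De_3+\mathbb Re_1$ and a dilation by $\kappa$ about $De_3$. Cut off their generators between distances $3$ and $4$ from $De_3$. Then $\Phi_2^*(a_0\,dz)=\mathcal A$, and so $\Phi_2^*\Phi_1^*S\equiv\mathcal A+\Phi_2^*S$. Both $S$ and $\Phi_2^*S$ lie in $\mathcal U$ for small $\gamma$.

It remains to approximate $\Phi_1$ and $\Phi_2$. Let $\mathfrak g$ be the set of compactly supported fields whose flows are $C^\infty$ limits of compositions of the allowed gradient flows. By the Trotter and commutator product formulas, $\mathfrak g$ is a Lie algebra. On $\frac12B$, the fields $x_1e_1$ and $x_1^2e_1$ agree with allowed gradients. For $\varphi\in C_c^\infty(\frac12B)$ and $\varphi_1=\partial_1\varphi$,
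$$[\nabla\varphi,x_1e_1]=2\varphi_1e_1-\nabla(x_1\varphi_1),\qquad[\varphi_1e_1,x_1^2e_1]=\big(\partial_1(4x_1\varphi-x_1^2\varphi_1)-4\varphi\big)e_1 .$$
The first identity gives $\varphi_1e_1\in\mathfrak g$, and then the second gives $\varphi e_1\in\mathfrak g$. The same holds for $e_2$ and $e_3$. Hence $\mathfrak g$ contains every field supported in $\frac12B$. ∎

A force is cheap at large scales and a divergence is cheap at small scales. We therefore plant the seed, shrink it, deform it, and enlarge the result.

**Lemma 6.** *For every $\varepsilon>0$ there are $\ell\in(0,\varepsilon)$ and a path in $\mathbb R^3$ from $0$ to $\ell^{-1}\mathcal A(\cdot/\ell)$, supported in $B_\varepsilon$, of cost less than $\varepsilon$.*

*Proof.* *Changing scale.* Let $U(y,s)$ be a path supported in $\bar B$ with residual $F$. Let $\lambda(s)\in(0,1]$ be continuous and piecewise smooth. Choose $\xi\in C_c^\infty(2B)$ equal to $|y|^2/2$ on $B$, and put
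$$u(x,t)=\lambda^{-1}\big(U+(\lambda_s/\lambda)\nabla\xi\big)(x/\lambda,s),\qquad dt=\lambda^2ds .$$
By (2), this is a path with residual $\lambda^{-3}F(x/\lambda,s)$. Its cost is at most
$$C\int\Big[\lambda^{-1}\|F\|_2^2+\lambda^\sigma\big(1+\|U\|_{C^1}+|\lambda_s/\lambda|\big)^q\Big]ds .\tag{4}$$

*Shrinking and enlarging.* Fix an integer $n\ge q/\sigma$. Let $\mu$ be small and $\delta=\mu^\alpha$. Write $V=A+\nabla\phi$ and set
$$U_0=\Gamma A+\nabla\big(\Gamma\chi(|y|)(\phi-cy_3)+G_\delta\big),\qquad U_\delta(y)=U_0(y)+\kappa U_0(\kappa(y-De_3)).$$
Then $U_\delta\equiv\mathcal A$ and $\|U_\delta\|_{C^j}\le C_j\delta^{-j-2}$. By (3), $M(U_0)\equiv\Gamma R_\delta$, and the two summands of $U_\delta$ have disjoint supports. So, for $\bar U=U_\delta$ and trivially for $\bar U=0$, there is $\bar H$ such that $\bar F=M(\bar U)+\nabla\bar H$ is negligible as $\mu\to0$.

Given a field $E_0$ supported in $\bar B$, define $E(s)=\sum_{j\le n}s^jE_j$ recursively so that the polynomial
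$$\partial_sE+M(\bar U+E)+\nabla\bar H$$
is divisible by $s^n$. Its coefficients, and the $E_j$, are differential polynomials in $\bar U,\bar F,E_0$ in which every term contains $\bar F$ or $E_0$. They are negligible when $E_0=0$, and they depend continuously on $E_0$.

Hence, for each small $\mu$, there is an open neighbourhood $\mathcal U$ of $0$ with the following property. For $E_0\in\mathcal U$ and either choice of $\bar U$, the path $U=\bar U+\chi(2|s|)E(s)$ on $|s|\le1$ satisfies
$$U(\pm1)=\bar U,\quad U(0)=\bar U+E_0,\quad\|F(s)\|_2\le\mu|s|^n,\quad\|U\|_{C^1}\le C\delta^{-3}.$$
Use the scale $\lambda=\ell_0+\mu|s|^n$ with $0<\ell_0\le\mu$. Since $|\lambda_s/\lambda|\le n(\mu/\lambda)^{1/n}$, the bound (4) is at most $C\mu^{\sigma-3\alpha q}$, uniformly in $\ell_0$. Fix $\mu$ so that this bound and the radius of the support are much smaller than $\varepsilon$.

*Deforming.* Take $S$ and $\Phi$ from Lemma 5 for this $\mathcal U$. There is a gradient field $X(\varsigma)$, piecewise constant in $\varsigma\in[0,1]$, such that the solution of
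$$\partial_\varsigma Z_0+L_XZ_0=0,\qquad Z_0(0)=S$$
satisfies $Z_0(1)=\Phi^*S$. Define $Z=\sum_{j\le n}\tau^jZ_j$ as follows. For $j\ge1$, let $Z_j(0)=0$, and let $\partial_\varsigma Z_j+L_XZ_j$ be minus the coefficient of $\tau^{j-1}$ in $M(Z)$.

The path $U(s)=(Z+\tau^{-1}X)(s/\tau)$, $0\le s\le\tau$, then has residual $O(\tau^n)$. At the constant scale $\ell_0=\tau^n$, the bound (4) is $O(\tau^{n+1}+\tau^{n\sigma+1-q})=O(\tau)$. For small $\tau$, its endpoint is $\equiv U_\delta+e'$ with $e'\in\mathcal U$.

Now concatenate three paths: the half $s\le0$ with $(\bar U,E_0)=(0,S)$, the deformation, and the half $s\ge0$ with $(\bar U,E_0)=(U_\delta,e')$. The final scale is $\ell=\ell_0+\mu$. ∎

### 4.3 The decay of a chain of rings

The next lemma concerns exact solutions at large Reynolds number. Axisymmetry and the sign of the vorticity make them tractable, as in Ukhovskii and Yudovich (1968) and Gallay and Šverák (2015).

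Let $\Sigma=\mathbb R^2\times\mathbb R/\mathbb Z$ and let $P\to\infty$ be a parameter. Let $a_0\ge0$ be smooth, axisymmetric, nonincreasing in $r$ and supported in $\{r\le1\}$. Assume that, for some $\tau_0\in(0,1]$,
$$\int_\Sigma a_0=P,\qquad\|a_0\|_2^2\le CP^2\tau_0^{-3/2},\qquad\|a_0\|_{C^j}\le P^{C_j}.$$

**Lemma 7.** *The Navier–Stokes solution $v$ with $v(0)=\mathbb P(a_0e_3)$ is smooth up to time $t_*=P^{3/2}$, and each of its derivatives is bounded by a power of $P$. Its mean in $z$ is $J(r,t)e_3$, with $J\ge0$ and $\int J=P$. Moreover:*

1. *$\int_0^{t_*}\|v\|_p^p\,dt\le CP^p\big(\tau_0^{(5-3p)/2}+t_*^{2-p}\big)$.*
2. *$v-Je_3$ is negligible at time $t_*$.*
3. *On $\{r\ge2P^{7/8}\}$, both $v$ and the integral of $J$ are negligible for $t\le t_*$.*

*Proof.* *Regularity.* The solution is axisymmetric without swirl, with vorticity $\omega e_\theta$. The quotient $\eta=\omega/r$ solves
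$$\partial_t\eta+v\cdot\nabla\eta=\Delta\eta+2r^{-1}\partial_r\eta,$$
so $0\le\eta\le\|\eta(0)\|_\infty$. The enstrophy identity gives
$$\tfrac12\tfrac d{dt}\|\omega\|_2^2\le\int v_r\eta\,\omega\le\|\eta(0)\|_\infty\|v(0)\|_2\|\omega\|_2 .$$
Thus $\|v\|_{H^1}\le P^C$ up to time $t_*$, and the solution persists. The usual energy estimates and interpolation give $\frac d{dt}\|v\|_{H^j}^2\le C_j(1+\|v\|_{H^1})^{C_j}$. This yields the polynomial bounds in space, and the equation yields them in time.

The vorticity solves a linear parabolic system with bounded coefficients and compactly supported data, so it decays rapidly in $r$. Hence $v=\mathbb P(\tilde ae_3)$ with $\tilde a=\int_r^\infty\omega\,dr'\ge0$, and $J$ is the mean of $\tilde a$ in $z$. Write $v'=v-Je_3$. Averaging the equation in $z$ gives
$$\partial_tJ-\Delta J=-\operatorname{div}_\perp\int_0^1v'_\perp v'_3\,dz .\tag{5}$$
So $\int\tilde a=\int J=P$. Since $J$ is nonincreasing in $r$, we also have $J\le P/r^2$.

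*Proof of 1.* We use Fourier splitting (Schonbek, 1985). Let $\mathcal E=\|v\|_2^2$. Since $|\hat v|\le\|\tilde a\|_1=P$, for every $K>0$ we have
$$\mathcal E'=-2\|\nabla v\|_2^2\le-2K^2\mathcal E+CP^2(K^4+K^5).$$
Take $K^2=1/(t+\tau_0)$ and integrate:
$$\mathcal E(t)\le CP^2\big((t+\tau_0)^{-3/2}+(t+\tau_0)^{-1}\big).\tag{6}$$
The projection $\mathbb P$ is of weak type $(1,1)$, so interpolation gives $\|v\|_p^p\le CP^{2-p}\mathcal E^{p-1}$. Integrate in time, using $5/3<p<2$.

*Proof of 2.* Ladyzhenskaya's inequality on each horizontal plane gives
$$\tfrac12\tfrac d{dt}\|v'\|_2^2+\|\nabla v'\|_2^2=-\int(v'\cdot\nabla J)v'_3\le C\|\nabla J\|_2\|v'\|_2\|\nabla v'\|_2 .$$
By Poincaré's inequality in $z$,
$$\tfrac d{dt}\|v'\|_2^2\le(C\|\nabla J\|_2^2-1)\|v'\|_2^2 .$$
By (6), $\int_{t_*/2}^{t_*}\|\nabla J\|_2^2\le\mathcal E(t_*/2)\le CP^{1/2}$. So $\|v'(t_*)\|_2$ is exponentially small. Interpolation with the polynomial bounds handles the derivatives.

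*Proof of 3.* Fix $k$ and put $\varrho=P^{6/7}$. In what follows, the exponent in $P^C$ does not depend on $k$. Define
$$w=\Big(P^{-k}+e^{-\sqrt{1+r^2/\varrho^2}}\Big)^{-1},\qquad Y=\int wJ .$$
Then $w\le P^k$, $|\nabla w|\le w/\varrho$ and $|\Delta w|\le Cw/\varrho^2$. Also $w\le C$ for $r\le2\varrho$, and $w\ge P^k/2$ for $r\ge P^{7/8}$ when $P$ is large. We claim that
$$\int w|v'|^2\le C_k\big(P^C+P^{1.02}\varrho^{-2}Y\big).\tag{7}$$

Write $v'=\operatorname{curl}\mathbf g$, where $\mathbf g=g(r,z)e_\theta$ has mean zero in $z$ and $-\Delta\mathbf g=\operatorname{curl}v'$. Test this equation with $w\mathbf g$. The term containing $\nabla w$ is absorbed by Poincaré's inequality in $z$, which leaves
$$\int w|\nabla\mathbf g|^2\le2\int w\,\omega|g| .$$
The region $r\le j_0:=\lceil\varrho\rceil+1$ contributes at most $P^C$ to the right side.

For integers $j\ge j_0$, take norms on the cell $\{j<r<j+1\}$ with the planar measure $dr\,dz$. On this cell $\|\omega\|_1\le J(j)$, and $\|g\|_s\le C_s\|\nabla g\|_2$ for every finite $s$. For $s=s(k)$ large,
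$$\|\omega\|_{s/(s-1)}\le\|\omega\|_1^{1-2/s}\|\omega\|_2^{2/s}\le P^{0.01}J(j)+P^{-k}\|\omega\|_2 .$$
Both $w$ and $r$ vary by a bounded factor over adjacent cells. Apply Hölder's and Young's inequalities on each cell, sum, and use the monotonicity of $J$. This gives
$$\int w|\nabla\mathbf g|^2\le C_k\Big(P^C+P^{0.02}\int_{r\ge\varrho}wJ^2\Big).$$
Since $J\le P/r^2$, the claim (7) follows.

By (5) and (7),
$$Y'\le C_k\big(\varrho^{-2}+P^{1.02}\varrho^{-3}\big)Y+C_kP^C\le C_k\big(Y/t_*+P^C\big).$$
Hence $Y\le C_kP^C$ up to time $t_*$, and so $\int_{r\ge P^{7/8}}(J+|v'|^2)\le C_kP^{C-k}$. As $k$ is arbitrary, interpolation with the polynomial bounds finishes the proof. ∎

### 4.4 From rings to a jet

**Proposition 8.** *Fix $L>0$. For small $m>0$ there is a path in $\mathbb R^2\times\mathbb R/L\mathbb Z$ from $0$ to a field $J(r)e_3$ with $J\ge0$ and $\int_{\mathbb R^2}J=m+o(m)$. It is supported in $\{r\le m\}$, lasts a time $O(m^{5/2})$, and has cost $o(m)$.*

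*Proof.* Choose $h\asymp m^2$ with $L/h$ an integer, and set
$$R=m^\beta,\qquad\Gamma=\frac{mh}{2R^2\int a},\qquad D=\frac h{2R},\qquad\kappa=1+\frac D{2c\Gamma}.$$
Since $\beta>3$, we have $D\to\infty$, $\kappa\to1$ and $\Gamma D^{-3}\asymp R/m^3\to0$.

Let $\kappa_1=1$ and $\kappa_2=\kappa$. Consider the chain of $2L/h$ rings with sizes and centres
$$\lambda=\sqrt t/\kappa_i,\qquad X=(2c\Gamma\kappa_i\sqrt t+jh)e_3,\qquad i=1,2,\quad0\le j<L/h .$$
Each ring moves at its natural speed $\dot X=c\Gamma\lambda^{-1}e_3$. For $t\le R^2$ the centres are at least $D\sqrt t$ apart. With $y=(x-X)/\lambda$ for each ring, define
$$\mathbf A(x,t)=\sum_{\rm rings}\Gamma\lambda^{-1}A(y).$$

*Creation.* The field $\mathbf A(\cdot,\ell^2)$ is a sum of $L/h$ translates of $\ell^{-1}\mathcal A(\cdot/\ell)$. Lemma 6 with $\varepsilon=mR$ creates them simultaneously, in disjoint balls, for some $\ell<R$. This takes time at most $m^4$ and costs $O(m^2)$. The estimates below are uniform in $\ell$.

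*Inflation.* For $\ell^2\le t\le R^2$, write $\mathbb P\mathbf A=\mathbf A-\nabla\varpi$. The function $\varpi$ has period $h$ and mean zero in $z$, and its source lies in $\{r\le R\}$. It decays exponentially in $r$ on the scale $h$, and $\|\mathbf A\|_1\le Cm$. So $\varpi$ and its space derivatives are negligible for $r\ge m/2$.

The field $\mathbb P\mathbf A$ is the sum of $\Gamma\lambda^{-1}V(y)$ over all rings and their periodic images. On the ball $|y|\le2$ around one ring, the others contribute a gradient $\nabla g$, which we normalize by $g(X)=0$. Since $|\nabla^jV(y)|\le C|y|^{-3-j}$,
$$|\nabla^jg|\le C\Gamma D^{-3}\lambda^{-j}\le C\lambda^{-j},\qquad j=0,1,2 .$$
With $\delta=t^{\alpha/2}$, define
$$\varphi=\sum_{\rm rings}\Big[\chi(|y|)\big(\tfrac12\lambda\dot\lambda|y|^2-g\big)+G_\delta(y)\Big],\qquad u=\mathbf A-\nabla\big(\chi(2r/m)\varpi\big)+\nabla\varphi .$$
The vorticity of $u$ lies in the balls $|y|\le1$. There,
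$$u=\Gamma\lambda^{-1}V(y)+\dot\lambda y+\lambda^{-1}(\nabla G_\delta)(y).$$
By (2), (3) and Lemma 4,
$$\partial_tu+M(u)\equiv\sum_{\rm rings}\Gamma\lambda^{-3}R_\delta(y).$$
As $\Gamma\le\lambda^{-2}$, this residual is smaller than every power of $m$.

Up to negligible terms, $\operatorname{div}u=\Delta\varphi$ and $u=\chi(2r/m)\mathbb P\mathbf A+\nabla\varphi$. We have $|\nabla\varphi|+|\nabla^2\varphi|\le C\delta^{-3}\lambda^{-2}$, and $\mathbb P$ is bounded on $L^p$. So, apart from its duration and negligible terms, this stage costs at most
$$\frac Ch\int_0^{R^2}\big(\delta^{-3q}\lambda^{3-2q}+\Gamma^p\lambda^{3-p}\big)dt\le C\big(m^{-2}R^{\sigma-3\alpha q}+m^{3p-2}R^{5-3p}\big).$$
This is $o(m)$ by (1).

*Decay.* Restart the clock, and let $v$ be the exact solution starting from $\mathbb P\mathbf A(\cdot,R^2)$. Lemma 7 applies to $hv(hx,h^2t)$, with $P=(1+o(1))m/h\asymp1/m$ and $\tau_0=(R/h)^2$. We follow $v$ for the time $h^2t_*\asymp m^{5/2}$.

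By part 3 of the lemma, $v$ is negligible on the annulus $m/2\le r\le m$. By the equation, so is its pressure, once normalized to have mean zero there. Multiplying both by $\chi(2r/m)$ therefore creates only negligible residual and divergence.

The resulting path starts at a field $\equiv\mathbf A(\cdot,R^2)$, up to the negligible error $\varpi\nabla\chi$. By parts 2 and 3, it ends at a jet of the required form, up to a negligible error. Subtracting the linear interpolation in time of these two errors makes both endpoints exact at negligible cost. Finally, part 1 gives
$$\iint|v|^p\le Ch^{4-p}P^p\big((R/h)^{5-3p}+t_*^{2-p}\big)\le C\big(m^{3p-2}R^{5-3p}+m^p\big)=o(m).\qquad∎$$

Rotating the construction by $\pi$ gives the same statement for negative momentum.

## 5 Joining Two Arbitrary States

Since a jet costs much less than its momentum, many thin jets can add a large-scale flow at small total cost. We now do this on top of an arbitrary state. Write $b\Rightarrow b'$ if there are paths from $b$ to $b'$ of arbitrarily small cost. This relation is transitive.

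**Lemma 9.** *Let $b$ be smooth and $\varepsilon>0$. If a smooth $b'$ is close enough to $b$ in $H^1$, there are paths of cost less than $\varepsilon$ from $b'$ to $b$ and from $b$ to $b'$.*

*Proof.* On $[0,\tau]$ take $u=b+E$ with $E=(1-t/\tau)e^{t\Delta}(b'-b)$, or its time reversal, and $H=0$. The norms of $E$ in $L^\infty H^1\cap L^2H^2$ and of $\partial_tE$ in $L^2L^2$ are at most $C_\tau\|b'-b\|_{H^1}$. Also $\|\operatorname{curl}E\times E\|_2\le C\|E\|_{H^1}\|E\|_{H^2}$. So the cost is $C_b\tau+o(1)$ as $b'\to b$. ∎

**Proposition 10.** *Let $b$ be smooth and divergence-free, let $e\in\mathbb Z^3\setminus\{0\}$, and let $\Theta$ be smooth with $e\cdot\nabla\Theta=0$. Then $b\Rightarrow b+\Theta e/|e|$.*

*Proof.* Rotate coordinates so that $e/|e|=e_3$. The lines in this direction are closed, with a common length $L$. They are parametrized by a flat two-torus of area $1/L$, on which $\Theta$ is defined. Take a regular grid of $N^2$ points $y$ in that torus, with $N\to\infty$. Put
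$$\rho=N^{-1-\sigma/4},\qquad\chi_y=\chi(|x_\perp-y|/\rho).$$
The supports of the $\chi_y$ are disjoint and have total volume $O(N^2\rho^2)=o(1)$. We call the sets $|x_\perp-y|\le\rho$ the *tubes*.

*Clearing the tubes.* Let $g_y(z)=b_3(y,z)$, with mean $\bar g_y$, and let $\varphi_y=b_\perp(y,z)\cdot(x_\perp-y)$. Define
$$\begin{aligned}b^0&=b-\sum_y\chi_y(b-g_ye_3-\nabla\varphi_y),\\ b^1&=b^0-\nabla\sum_y\chi_y\varphi_y,\\ b^2&=b^1-\nabla\sum_y\chi_y\int_0^z(g_y-\bar g_y).\end{aligned}$$
These fields differ by gradients. In the tube at $y$, we have $b^1=g_y(z)e_3$ and $b^2=\bar g_ye_3$.

Since $b-g_ye_3-\nabla\varphi_y=O(|x_\perp-y|)$, we have $\|b^0-b\|_\infty\le C\rho$ and $\|b^0-b\|_{H^1}\le CN\rho\to0$. By Lemma 9, we pass from $b$ to $b^0$ at cost $o(1)$.

For $i=1,2$ we have $|b^i|+|M(b^i)|\le C/\rho$. Also $|\operatorname{div}b^i|\le C\rho^{-i}$, and this divergence vanishes off the supports of the $\chi_y$. So holding $b^i$ costs at most $C(\rho^{-2}+N^2\rho^{2-iq})$ per unit time. This is $o(N^3)$ for $b^1$ and $o(N^5)$ for $b^2$.

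*Creating the jets.* Let $u_y$ be the path of Proposition 8 with momentum $m_y=\Theta(y)/(LN^2)$, or zero if $m_y=0$. Delay these paths so that they end together, and use
$$u=b^2+\sum_yu_y(x_\perp-y,z-\bar g_yt,t).$$
Each $u_y$ is supported in its tube, where $b^2$ is constant. By Galilean invariance, the residual is $M(b^2)$ plus the translated residuals of the $u_y$. The duration is $O(N^{-5})$ and $\sum|m_y|\le C$, so the cost is $o(1)$. We arrive at $b^2+J_0(x_\perp)e_3$, where $\|J_0\|_1\le C$ and $J_0\rightharpoonup\Theta$ as measures.

*Widening the jets.* Let $J(t)=e^{t\Delta}J_0$. Summing heat kernels over the grid gives
$$\|J(t)\|_\infty\le C(1+N^{-2}/t).\tag{8}$$
Use $u=b^i+Je_3$, with $i=2$ for $0\le t\le N^{-5}$ and $i=1$ for $N^{-5}\le t\le N^{-3}$. Modulo gradients, the residual is
$$M(b^i)+(b^i\cdot\nabla J)e_3+J\partial_zb^i .$$
Outside the tubes $J$ is negligible, because $\rho^2/t\ge N^{1/2}$. Inside them, the last two terms vanish for $i=2$ and sum to $Jg_y'e_3$ for $i=1$. By (8),
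$$\int_{N^{-5}}^{N^{-3}}\|J\|_2^2\,dt\le CN^{-2}\log N,\qquad\int_0^{N^{-3}}\|J\|_p^p\,dt\to0 .$$
So at cost $o(1)$ we reach the smooth divergence-free state $w_N=\mathbb Pb^0+J(N^{-3})e_3$.

*Merging the jets.* Let $w=b+\Theta e_3$. For $\tau\le1$, define $\|u\|_X=\sup_{0<t\le\tau}t^{2/5}\|u(t)\|_\infty$. We claim that $\|e^{t\Delta}(w_N-w)\|_X\to0$.

First, $\|e^{t\Delta}\mathbb P(b^0-b)\|_\infty\le Ct^{-3/8}\|b^0-b\|_4$, and $3/8<2/5$. Second, (8) gives $\|J(t+N^{-3})\|_\infty\le Ct^{-1/3}$, while $J(t+N^{-3})\to e^{t\Delta}\Theta$ uniformly for $t$ away from $0$. These two facts prove the claim.

The bound $\|e^{t\Delta}\mathbb P\operatorname{div}\|_{L^\infty\to L^\infty}\le Ct^{-1/2}$ shows that the bilinear term of the mild Navier–Stokes equation has norm at most $C\tau^{1/10}$ on $X$. We now apply the contraction argument of Kato (1984). For small $\tau$ independent of $N$, the smooth solutions $u_N$ and $u$ starting from $w_N$ and $w$ exist on $[0,\tau]$, and $u_N\to u$ in $X$. Parabolic smoothing then gives $u_N(\tau)\to u(\tau)$ in $H^1$.

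Following $u_N$ costs at most $C\tau^{1/5}$, and $u(\tau)\to w$ in $H^1$ as $\tau\to0$. Choose $\tau$ small and then $N$ large. Lemma 9 joins $u_N(\tau)$ to $w$ and completes the path. ∎

*Proof of Theorem 3.* For each $k\in\mathbb Z^3$, the space $k^\perp$ is spanned by integer vectors. So every divergence-free trigonometric polynomial $w$ is a finite sum of fields of the type in Proposition 10, and $b\Rightarrow b+w$. These polynomials are $H^1$-dense among smooth divergence-free fields. Lemma 9 finishes the proof. ∎

## 6 Conclusion

For the periodic three-dimensional Navier–Stokes equations, a vanishing PINN loss is compatible with convergence in $L^p$, $p<2$, to any incompressible velocity field. In particular, the infimum of the loss is zero for every smooth initial condition and every time horizon, whether or not the true solution blows up. A small loss is therefore informative only together with further information, such as an exactly divergence-free architecture or bounds on the network.

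Our result concerns the loss function. The networks we construct have very large norms during short bursts, and we do not show that training finds them. It remains open which weak solutions occur as $L^2$ limits, and whether the theorem holds in domains with walls, where jets cannot close on themselves.

## References

- A. Agrachev and A. Sarychev. Navier–Stokes equations: controllability by means of low modes forcing. *J. Math. Fluid Mech.*, 2005.
- K. Beauchard and E. Pozzoli. Small-time approximate controllability of bilinear Schrödinger equations and diffeomorphisms. Preprint, 2024.
- A. Biswas, J. Tian and S. Ulusoy. Error estimates for deep learning methods in fluid dynamics. *Numer. Math.*, 2022.
- E. Bruè, M. Colombo and A. Kumar. Flexibility of two-dimensional Euler flows with integrable vorticity. Preprint, 2024.
- T. Buckmaster and V. Vicol. Nonuniqueness of weak solutions to the Navier–Stokes equation. *Ann. of Math.*, 2019.
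- S. Chernyshenko, P. Constantin, J. Robinson and E. Titi. A posteriori regularity of the three-dimensional Navier–Stokes equations from numerical computations. *J. Math. Phys.*, 2007.
- A. Cheskidov and X. Luo. Sharp nonuniqueness for the Navier–Stokes equations. *Invent. Math.*, 2022.
- S. Daneri and L. Székelyhidi. Non-uniqueness and h-principle for Hölder-continuous weak solutions of the Euler equations. *Arch. Ration. Mech. Anal.*, 2017.
- T. De Ryck, A. Jagtap and S. Mishra. Error estimates for physics-informed neural networks approximating the Navier–Stokes equations. *IMA J. Numer. Anal.*, 2024.
- C. Esteve-Yagüe, R. Tsai and S. Osher. When does least-squares residual minimization solve a differential equation? arXiv:2609.35716, 2026.
- L. Fraenkel and M. Berger. A global theory of steady vortex rings in an ideal fluid. *Acta Math.* 132, 1974.
- T. Gallay and V. Šverák. Remarks on the Cauchy problem for the axisymmetric Navier–Stokes equations. *Confluentes Math.*, 2015.
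- X. Jin, S. Cai, H. Li and G. Karniadakis. NSFnets: physics-informed neural networks for the incompressible Navier–Stokes equations. *J. Comput. Phys.*, 2021.
- T. Kato. Strong $L^p$-solutions of the Navier–Stokes equation in $\mathbb R^m$, with applications to weak solutions. *Math. Z.*, 1984.
- H. K. Moffatt. *Magnetic Field Generation in Electrically Conducting Fluids*. Cambridge University Press, 1978.
- Y. Ogami and T. Akamatsu. Viscous flow simulation using the discrete vortex model: the diffusion velocity method. *Comput. Fluids*, 1991.
- A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numer.*, 1999.
- M. Raissi, P. Perdikaris and G. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.*, 2019.
- M. Schonbek. $L^2$ decay for weak solutions of the Navier–Stokes equations. *Arch. Ration. Mech. Anal.*, 1985.
- A. Shirikyan. Approximate controllability of three-dimensional Navier–Stokes equations. *Comm. Math. Phys.*, 2006.
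- M. Ukhovskii and V. Yudovich. Axially symmetric flows of ideal and viscous fluids filling the whole space. *J. Appl. Math. Mech.*, 1968.
- C. Wang, S. Li, D. He and L. Wang. Is $L^2$ physics-informed loss always suitable for training physics-informed neural network? *NeurIPS*, 2022.
- T. Wang, B. Zhao, S. Gao and R. Yu. Understanding the difficulty of solving Cauchy problems with PINNs. *L4DC*, 2024. arXiv:2405.02561.
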